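# The Exact Minimax Regret of Covariance Shrinkage for Gaussian Data with a Subcritical Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance matrix is estimated in squared Frobenius loss from $n$ real Gaussian samples of dimension $d$, where $\frac dn\to c\in(0,\infty)\setminus\{1\}$. The regret of an estimator is its excess risk over the best orthogonally equivariant estimator that knows the population eigenvalues. These eigenvalues are assumed to lie in a known interval $[a,b]\subset(0,\infty)$ that is subcritical, meaning that it avoids the closure of the domain of Marchenko–Pastur inversion. The local minimax regret is shown to be $(\kappa+o(1))\frac{(\log n)^2}{n}$, where $\kappa$ is an explicit integral along the boundary of that domain. It is attained by a truncated Marchenko–Pastur inversion.

## 1 Introduction

Let $Y_1,\dots,Y_n\in\mathbb R^d$ be independent with law $\mathcal N(0,\Sigma_n)$, where $d$ is proportional to $n$. If nothing is known about the eigenvectors of $\Sigma_n$, it is natural to follow Stein (1986), keeping the sample eigenvectors and changing only the sample eigenvalues. When the population eigenvalues are known, one estimator of this kind is exactly optimal. Its squared Frobenius risk is typically of order $n$. A principal purpose of eigen-inference is to imitate this oracle, which raises the question of how closely it can be imitated.

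Deitmar (2025) showed that inverting the Marchenko–Pastur equation recovers the population Stieltjes transform with error $\mathcal O(n^{\varepsilon-1})$ on part of a domain $\mathbb D$. He also observed that the equation gives no direct access to points outside $\mathbb D$. The optimal shrinkage function depends on the Stieltjes transform precisely on the boundary of $\mathbb D$.

This paper solves the resulting boundary problem when $\lim\frac dn\ne1$ and the population eigenvalues lie in a known interval $[a,b]\subset(0,\infty)$ that avoids the closure of $\mathbb D$. Three results are proved in that setting.

- The formula of Ledoit and Péché (2011) reproduces the oracle's shrinkage of the nonzero sample eigenvalues with total mean squared error $\mathcal O(\frac1n)$ (Theorem 2.3).
- A data-driven estimator exceeds the oracle risk by $(\kappa+o(1))\frac{(\log n)^2}{n}$, with $\kappa$ given in (1.8) (Theorem 2.5).
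- No estimator improves on $\kappa$ uniformly over any neighborhood of the population spectrum (Theorem 2.6).

If $\frac ba<1+\sqrt{\lim d/n}$, the condition holds for every spectrum in $[a,b]$. The results then give the minimax regret over all $\Sigma$ with $a\operatorname{Id}\preceq\Sigma\preceq b\operatorname{Id}$.

The main obstacle is that the oracle is a ratio of integrals over the orthogonal group, which must be evaluated with precision $\frac1n$. This is done by Newton interpolation at randomly chosen population eigenvalues. The averaged Newton series decay geometrically at every point enclosed by the boundary curve of $\mathbb D$ and its mirror image.

### 1.1 Model and notation

Write $\Sigma_n=V\operatorname{diag}(\lambda_1,\dots,\lambda_d)V^\top$ and $\mathbf Y=[Y_1,\dots,Y_n]=V\operatorname{diag}(\lambda_j)^{1/2}\mathbf X$. The rows $\xi_1^\top,\dots,\xi_d^\top$ of $\mathbf X$ are independent standard normal vectors in $\mathbb R^n$. Put
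$$S=\frac1n\mathbf Y\mathbf Y^\top,\qquad G=\frac1n\mathbf Y^\top\mathbf Y=\frac1n\sum_{j=1}^d\lambda_j\xi_j\xi_j^\top,\qquad c_n=\frac dn .$$
The common nonzero eigenvalues of $S$ and $G$ are $x_1,\dots,x_{d\wedge n}$, with unit eigenvectors $u_i$ for $S$ and $e_i$ for $G$. Sums over $i$ run over this range. Let $\Pi$ be the projection onto $\ker S$. The eigenvalue distribution of a matrix $\Sigma$ is $H_\Sigma$, and $H_n=H_{\Sigma_n}$.

The *oracle* $\Sigma^{\rm or}$ is the posterior mean of $\Sigma_n$ when the $\lambda_j$ are known and $V$ is Haar distributed. It is equivariant under $\mathbf Y\mapsto O\mathbf Y$. The risk of an equivariant estimator does not depend on $V$, so the oracle has the smallest risk among them. The *regret* of an arbitrary estimator is
$$\operatorname{Reg}(\hat\Sigma,\Sigma_n)=\mathbb E\|\hat\Sigma-\Sigma_n\|_F^2-\mathbb E\|\Sigma^{\rm or}-\Sigma_n\|_F^2 .\tag{1.1}$$
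As an equivariant function of $S$, the oracle has the form
$$\Sigma^{\rm or}=\sum_i\delta_i^{\rm or}u_iu_i^\top+\delta_0^{\rm or}\Pi,\qquad \operatorname{tr}\Sigma^{\rm or}=\operatorname{tr}\Sigma_n.\tag{1.2}$$
For Haar distributed $V$, the matrices $\mathbf X$ and $\mathbf Y$ are conditionally independent given $G$. Since $u_i=\mathbf Ye_i/\sqrt{nx_i}$, this gives
$$\delta_i^{\rm or}=\mathbb E[u_i^\top\Sigma_nu_i\mid G]=\frac1{nx_i}\sum_j\lambda_j^2\,e_i^\top\mathbb E[\xi_j\xi_j^\top\mid G]\,e_i .\tag{1.3}$$
The orthogonality of conditional expectations yields
$$\int\operatorname{Reg}(\hat\Sigma,\Sigma_n)\,dV=\int\mathbb E\|\hat\Sigma-\Sigma^{\rm or}\|_F^2\,dV,\tag{1.4}$$
and the integrals may be omitted if $\hat\Sigma$ is equivariant.

The Stieltjes transform is $s_\mu(z)=\int\frac{d\mu(t)}{t-z}$. For a random array $A$ let $\|A\|_2=(\mathbb E\|A\|_F^2)^{1/2}$. An event holds *with high probability* if its complement has probability $\mathcal O(n^{-D})$ for every $D$. The relation $A\prec B$, or $A=\mathcal O_\prec(B)$, means that $|A|\le n^\varepsilon B$ with high probability for every $\varepsilon>0$. Large constants $C$ and small exponents $\gamma>0$ may change between lines. Throughout, $n$ is large and
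$$h=1/\log n .$$

### 1.2 The inversion domain and the shrinkage formula

Fix $0<a<b$. For a probability measure $H$ on $[a,b]$ and $c>0$ define
$$\begin{gathered}\Phi(z)=(1-czs_H(z)-c)z,\qquad \ell(z)=c\int\frac{t^2}{|z-t|^2}\,dH(t)\in(0,\infty],\\ \psi(z,w)=c\int\frac{t^2\,dH(t)}{(z-t)(w-t)}=1-\frac{\Phi(z)-\Phi(w)}{z-w}.\end{gathered}\tag{1.5}$$
Subscripts $H,c$ are added when needed. Let $\nu$ be the Marchenko–Pastur law belonging to $(H,c)$, and let $\underline\nu$ be $c\nu$ plus the mass $1-c$ at zero. By Lemma 1.3 and Remark 1.6 of Deitmar (2025), $\Phi$ maps $\mathbb D=\{z\in\mathbb C^+:\ell(z)<1\}$ bijectively onto $\mathbb C^+$, with inverse $\varphi=-1/s_{\underline\nu}$.

**1.1 Definition** (Subcritical pairs). The pair $(H,c)$ is *subcritical* if $\ell(t)>1$ for all $t\in[a,b]$. In that case put $\Omega=\{z\in\mathbb C:\ell(z)>1\}$, $\Gamma=\partial\Omega$ and $\Gamma^+=\Gamma\cap\{\operatorname{Im}z\ge0\}$.

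**1.2 Lemma** (Geometry of a subcritical pair). *Let $(H,c)$ be subcritical with $c\neq1$.*

a) *$\Gamma$ is an analytic Jordan curve that avoids $[a,b]\cup\{0\}$, and $\Omega$ is the union of the open segments from $w$ to $\bar w$ for $w\in\Gamma$. The map $\Phi$ sends $\Gamma^+$ bijectively onto an interval $[E_-,E_+]\subset(0,\infty)$, with inverse $\varphi$. On $(0,\infty)$, the measure $c\nu$ is carried by this interval and has density $\operatorname{Im}\varphi/(\pi|\varphi|^2)$.*

b) *The polynomial $p_x(z)=(z-\varphi(x))(z-\overline{\varphi(x)})$ continues analytically in $x$ to a compact interval $J\subset(0,\infty)$ with $[E_-,E_+]$ in its interior. For $x\in J$, the measure $d\mu_x(t)=ct^2p_x(t)^{-1}dH(t)$ is a probability measure, and*
$$x-\Phi(z)=p_x(z)\,s_{\mu_x}(z).\tag{1.6}$$

The *shrinkage function* is
$$\delta(x)=\frac{p_x(0)}x=\frac1{s_{\mu_x}(0)}\in[a,b]\qquad(x\in J),\tag{1.7}$$
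and it is set to $a$ outside $J$. On $[E_-,E_+]$ this is the Ledoit–Péché formula $|\varphi(x)|^2/x$.

Let $\omega$ be the harmonic function on $\Omega\setminus[a,b]$ with boundary values $0$ on $[a,b]$ and $1$ on $\Gamma$. The constant in the main results is
$$\kappa(H,c)=\frac2\pi\int_{\Gamma^+}\frac{|w|^4\operatorname{Im}w}{\Phi(w)^2\,|\Phi'(w)|}\,|\nabla\omega(w)|^2\,|dw|\in(0,\infty).\tag{1.8}$$

Let $\zeta$ map $\Omega\setminus[a,b]$ conformally onto an annulus $\{R^{-1}<|\cdot|<1\}$, taking $\Gamma$ to the unit circle and positive values to the right of $b$. Then $\omega=1+\log|\zeta|/\log R$. The map continues conformally across $\Gamma$. As far as this continuation reaches, put
$$\Gamma(t)=\{\log|\zeta|=t\},\qquad\mathcal A(t)=\{|\log|\zeta||\le t\},\qquad f_k=\zeta^{-k-1}\zeta'\quad(k\in\mathbb Z).$$
A function $s$ holomorphic near $\Gamma$ has the Laurent expansion $\sum_k\theta_kf_k$ with $\theta_k=\frac1{2\pi i}\oint s\,\zeta^k\,dz$.

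### 1.3 Overview of the literature

#### 1.3.1 Nonlinear shrinkage

Ledoit and Wolf (2012, 2020) turned the Ledoit–Péché formula into estimators whose excess loss is $o(n)$ in the present normalization. Latimer and Robinson (2023) proved a local version of the formula. Ding, Li and Yang (2024) and Lin and Pan (2024) treated the individual quantities $u_i^\top\Sigma_nu_i$, and the squares of the bounds of Lin and Pan sum to $\mathcal O(n^\varepsilon)$. Li, Li and Wang (2026) study the fluctuations of the loss for a deterministic shrinkage function.

The usual benchmark in this literature has eigenvalues $u_i^\top\Sigma_nu_i$, and thus uses the population eigenvectors. The excess risk over that benchmark equals (1.1) plus a term that does not depend on the estimator. The regret is therefore the part that can be influenced, and the works above do not identify its order.

#### 1.3.2 Empirical Bayes and spherical integrals

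The problem is a matrix version of the compound decision problem of Robbins (1951). For sequence models, Polyanskiy and Wu (2021) proved polylogarithmic regret bounds, and Greenshtein and Ritov (2009) compared the separable and permutation invariant oracles. Theorem 2.3 is an analogue of the latter comparison.

The Bayesian reading of the Ledoit–Péché formula at leading order is explained by Bun, Bouchaud and Potters (2017). A hierarchical Bayes approach is taken by Yekutieli et al. (2026). The leading asymptotics of spherical integrals are due to Guionnet and Zeitouni (2002). Exact equations for their second moments, related to (5.1) below, appear in Bergère and Eynard (2009).

#### 1.3.3 Origins of the methods

The pilot estimator below is of the type introduced by El Karoui (2008). The inversion step and its analysis by Rouché's theorem follow Deitmar (2025). Sums over cycles of distinct indices were used for spectrum estimation by Kong and Valiant (2017), and for likelihood ratios by Banerjee and Ma (2022). Expansions adapted to a ring domain go back to Erokhin (1968). Sharp constants for analytic signals in Gaussian noise were found by Golubev, Levit and Tsybakov (1996).

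### 1.4 Organization of the paper

Section 2 states the results and Section 3 collects auxiliary lemmas. Section 4 develops the interpolation method. Sections 5, 6 and 7 prove the three theorems. Lemma 1.2 and the lemmas of Section 3 are proved in the appendix.

## 2 Main results

**2.1 Assumption** (Main assumptions).

- (A1) $c_n\to c_\infty\in(0,\infty)\setminus\{1\}$.
- (A2) The samples are independent, real and $\mathcal N(0,\Sigma_n)$ distributed.
- (A3) All eigenvalues of $\Sigma_n$ lie in the known interval $[a,b]\subset(0,\infty)$, and $H_n\Rightarrow H_\infty$.
- (A4) The pair $(H_\infty,c_\infty)$ is subcritical.

**2.2 Remark** (Discussion of assumptions). Condition (A4) holds for every $c_\infty$ if $H_\infty$ dominates a positive multiple of Lebesgue measure on $[a,b]$. It holds for every $H_\infty$ if $\frac ba<1+\sqrt{c_\infty}$, because $\ell\ge c_\infty a^2/(b-a)^2$ on $[a,b]$. This is the threshold of Baik, Ben Arous and Péché (2005). Atoms are allowed, and no rate is required in (A3). Outliers and separated clusters of sample eigenvalues are excluded, and nothing is claimed about them.

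From now on, objects without a subscript belong to $(H_n,c_n)$. The interval $J$ is fixed as in Lemma 3.1.

### 2.1 Approximation of the oracle

**2.3 Theorem** (The Ledoit–Péché formula at precision $\frac1n$). *Under Assumption 2.1,*
$$\mathbb E\sum_i\big(\delta_i^{\rm or}-\delta(x_i)\big)^2=\mathcal O(n^{-1}).$$

### 2.2 Shrinkage by truncated inversion

Let $\hat\varphi(\tilde z)=-n/\operatorname{tr}(G-\tilde z)^{-1}$ be the empirical counterpart of $\varphi$.

**2.4 Definition** (Truncated inversion estimator).

i) Choose, measurably, a probability measure $\tilde H$ on $[a,b]$ that minimizes $\max_{|\tilde z-2i|\le1}|\Phi_{\tilde H,c_n}(\hat\varphi(\tilde z))-\tilde z|$. Objects belonging to $(\tilde H,c_n)$ carry a tilde.

ii) For $z\in\tilde\Gamma(h)$ let $\hat\Phi(z)$ be the solution of $\hat\varphi(\cdot)=z$ nearest to $\tilde\Phi(z)$. Define $\hat s$ by $\hat\Phi(z)=(1-c_nz\hat s(z)-c_n)z$.

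iii) With $K=\lceil(\log n+\sqrt{\log n})/\log\tilde R\rceil$, put
$$\check s=\sum_{-(\log n)^{3/2}\le k\le K}\hat\theta_k\tilde f_k,\qquad\hat\theta_k=\frac1{2\pi i}\oint_{\tilde\Gamma(h)}\hat s\,\tilde\zeta^k\,dz .$$

iv) Let $w_i,w_i'$ be the two solutions in $\tilde{\mathcal A}(h)$ of $(1-c_nz\check s(z)-c_n)z=x_i$, counted with multiplicity. Let $\hat\delta_i$ be the point of $[\frac a2,2b]$ nearest to $w_iw_i'/x_i$.

Set $\hat\Sigma_n=\sum_i\hat\delta_iu_iu_i^\top+\hat\delta_0\Pi$, where for $d>n$ the value $\hat\delta_0$ is determined by $\operatorname{tr}\hat\Sigma_n=\operatorname{tr}S$. If a step cannot be carried out, set $\hat\Sigma_n=a\operatorname{Id}$.

This estimator is equivariant and uses only the data and the numbers $a,b$.

**2.5 Theorem** (Regret of the estimator). *Under Assumption 2.1,*
$$\frac n{(\log n)^2}\operatorname{Reg}(\hat\Sigma_n,\Sigma_n)\longrightarrow\kappa(H_\infty,c_\infty).$$

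### 2.3 Optimality of the constant

For a set $\mathcal V$ of probability measures on $[a,b]$ define
$$\mathcal R_n(\mathcal V)=\inf_{\hat\Sigma}\ \sup_{\Sigma:\,H_\Sigma\in\mathcal V}\operatorname{Reg}(\hat\Sigma,\Sigma).$$
The infimum runs over all estimators, equivariant or not.

**2.6 Theorem** (Local minimax lower bound). *Under Assumption 2.1, every weak neighborhood $\mathcal V$ of $H_\infty$ satisfies*
$$\liminf_{n\to\infty}\frac n{(\log n)^2}\mathcal R_n(\mathcal V)\ge\kappa(H_\infty,c_\infty).$$

**2.7 Corollary** (Exact minimax regret). *Suppose (A1) and (A2) hold. Let $\mathcal V$ be a nonempty weakly open set of probability measures on $[a,b]$ such that $(H,c_\infty)$ is subcritical for every $H$ in its closure. Then*
$$\mathcal R_n(\mathcal V)=\Big(\sup_{H\in\mathcal V}\kappa(H,c_\infty)+o(1)\Big)\frac{(\log n)^2}n,$$
*and $\hat\Sigma_n$ attains this value asymptotically. If $\frac ba<1+\sqrt{c_\infty}$, then $\mathcal V$ may consist of all probability measures on $[a,b]$.*

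**2.8 Remark** (Origin of the rate). The $k$-th Laurent coefficient of $s_{H_n}$ can have size about $R^{-k}$, and it is observed with variance about $2k/d^2$. Hence about $\log n/\log R$ coefficients must be estimated. The $k$-th of them costs about $2k\kappa(\log R)^2/n$.

**2.9 Example** (Nearly white noise). Let $H_\infty$ be the point mass at $1$ and $[a,b]=[1-r,1+r]$ with $r<1\wedge\sqrt{c_\infty}$. Then $\Omega$ is the disc of radius $\sqrt{c_\infty}$ about $1$, and $\kappa=\frac{\sqrt{c_\infty}}\pi\int_{\Gamma^+}|\nabla\omega|^2|dw|$. As $r\to0$, this is asymptotic to $(\log(2\sqrt{c_\infty}/r))^{-2}$.

## 3 Auxiliary lemmas

Assumption 2.1 is in force for the rest of the paper.

**3.1 Lemma** (Uniform geometry). *There are $t_0>0$ and a neighborhood $\mathcal U$ of $(H_\infty,c_\infty)$ on which Lemma 1.2 holds with a common $J$ and the following statements hold with uniform constants.*

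a) *One has $\log R\asymp1$, and $|\Phi'(w)|\asymp|\operatorname{Im}w|$ on $\Gamma$. The collar $\mathcal A(t_0)$ stays away from $[a,b]\cup\{0\}$, and $|\zeta'|\asymp1$ on it. For $z\in\Gamma(t)$ with $|t|\le t_0$,*
$$\operatorname{dist}(z,\Gamma)\asymp|\ell(z)-1|\asymp|t|,\qquad\operatorname{dist}(\Phi(z),[E_-,E_+])\ge t^2/C .$$

b) *There is a bounded holomorphic function $\mathcal K_0$ on $\mathcal A(t_0)^2$ such that, for $z,w\in\mathcal A(t_0)$ outside $\Gamma$,*
$$\mathcal K(z,w):=-\log(1-\psi(z,w))=\sum_{k\ge1}\frac{\zeta(z)^{-k}\zeta(w)^{-k}}k+\mathcal K_0(z,w).\tag{3.1}$$
*Consequently, for $k,l\in\mathbb Z$ and contours outside $\Gamma$,*
$$\mathcal K_{kl}:=\frac1{(2\pi i)^2}\oint\!\!\oint\mathcal K\;d(\zeta(z)^k)\,d(\zeta(w)^l)=k\,\mathbb 1_{k=l\ge1}+\mathcal O\big(e^{-t_0(|k|+|l|)/2}\big).\tag{3.2}$$

c) *If the maps $\Phi$ of two pairs in $\mathcal U$ differ by at most $\epsilon$ on a fixed disc in $\mathbb C^+$, then the following differ by at most $C\epsilon^\gamma$: the maps $\Phi$ and $\zeta$ on $\mathcal A(t_0)$, the numbers $R$ and $E_\pm$, and the densities of $c\nu$ on $J$. Moreover, $\kappa$ is continuous on $\mathcal U$.*

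d) *For every probability measure $H'$ on $[a,b]$, the Laurent coefficients of $s_{H'}$ satisfy $|\theta_k|\le Ck^2R^{-k}$ for $k\ge1$ and $|\theta_k|\le Ce^{-t_0|k|}$ for $k\le0$.*

Let $D$ be holomorphic on $\mathcal A(2h)$, with supremum $\|D\|_\infty$ there. For real $x$ within distance $h^3$ of $[E_-,E_+]$ put
$$\Lambda D(x)=\frac{\delta(x)}{2\pi i}\oint_{\partial\mathcal A(h)}\frac{zD(z)}{\Phi(z)-x}\,dz,\qquad\mathcal Q(D)=c_n\int_{(0,\infty)}|\Lambda D|^2\,d\nu .\tag{3.3}$$

**3.2 Lemma** (Linearization of the shrinkage function).

a) *One has $|\Lambda D|+|(\Lambda D)'|\le h^{-C}\|D\|_\infty$. If $\|D\|_\infty\le h^3$, then $\Phi(z)-z^2D(z)-x$ has exactly two zeros $w,w'$ in $\mathcal A(2h)$. They lie in $\mathcal A(h/2)$, and*
$$ww'/x=\delta(x)+\Lambda D(x)+\mathcal O(h^{-C}\|D\|_\infty^2).$$

b) *One has $\mathcal Q(D)\le C\int_\Gamma|D|^2|dz|$, and hence $\mathcal Q(\sum\beta_kf_k)\le C\sum|\beta_k|^2$. Moreover, $\mathcal Q(f_k)/(\log R)^2\to\kappa(H_\infty,c_\infty)$ as $k,n\to\infty$.*

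Define
$$\Xi(\tilde z)=\operatorname{tr}(G-\tilde z)^{-1}-ns_{\underline\nu}(\tilde z),\qquad g_j(\tilde z)=\tfrac1n\xi_j^\top(G-\tilde z)^{-1}\xi_j .$$
The next lemma specializes Theorems 3.6 and 3.12 of Knowles and Yin (2017).

**3.3 Lemma** (Knowles–Yin: rigidity and local law). *Fix $\varepsilon>0$. With high probability, all $x_i$ lie within $n^{-1/2}$ of $[E_-,E_+]$, and all Lipschitz functions $f$ on this enlarged interval satisfy*
$$\Big|\sum_if(x_i)-d\int_{(0,\infty)}f\,d\nu\Big|\le n^\varepsilon\operatorname{Lip}(f).\tag{3.4}$$
*In particular, $\Xi\prec1$ uniformly at distance at least $h^3$ from $[E_-,E_+]$. Furthermore, uniformly in $j$ and in $|\tilde z|\asymp1$ with $|\operatorname{Im}\tilde z|\ge n^{-1/2}$,*
$$g_j(\tilde z)-\frac1{\lambda_j-\varphi(\tilde z)}\prec(n|\operatorname{Im}\tilde z|)^{-1/2}.\tag{3.5}$$

Finally, put $\mathcal G(z)=\Phi'(z)\Xi(\Phi(z))$ and define the real random variables
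$$\vartheta_k=\frac1{2\pi i}\int_{\Gamma(h)\cap\{|\operatorname{Im}z|\ge n^{-1/100}\}}\mathcal G\,\zeta^k\,dz .$$
The following is a quantitative form of the mean and covariance formulas of Bai and Silverstein (2004).

**3.4 Lemma** (Second moments). *Uniformly for $|k|,|l|\le(\log n)^{3/2}$,*
$$\mathbb E\vartheta_k=\mathcal O(1),\qquad\operatorname{Cov}(\vartheta_k,\vartheta_l)=2\mathcal K_{kl}+\mathcal O(n^{-\gamma}).$$

## 4 Holomorphic interpolation of conditional expectations

For an invertible real symmetric $(n\times n)$ matrix $\Theta$, put $W=(i\Theta)^{-1}$ and $r_j=(W-\lambda_j)^{-1}$. The *symbol* of an integrable random array $A$ is the function of $\Theta$ given by
$$[A]=\frac{\mathbb E[A\,e^{in\operatorname{tr}(\Theta G)/2}]}{\mathbb E[e^{in\operatorname{tr}(\Theta G)/2}]}.$$
The denominator equals $\prod_j\det(\operatorname{Id}-i\lambda_j\Theta)^{-1/2}\ne0$. Three rules will be used.

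- (S1) If $[A]=[A']$ for all $\Theta$, then $\mathbb E[A\mid G]=\mathbb E[A'\mid G]$. This is the uniqueness theorem for Fourier transforms.
- (S2) The symbol is multiplicative over factors that depend on disjoint sets of the $\xi_j$, because the weight factorizes.
- (S3) Symbols of polynomials in $\xi_j$ obey Wick's formula with covariance $K_j=(\operatorname{Id}-i\lambda_j\Theta)^{-1}=\operatorname{Id}+\lambda_jr_j$.

With colons denoting Wick ordering for the standard normal law, define
$$A_j=\frac{\xi_j\xi_j^\top-\operatorname{Id}}{\lambda_j},\qquad Z_j=\frac{\lambda_jA_j}{\sqrt n},\qquad B_j(X)=\lambda_j^{-2}:\!\xi_j\xi_j^\top\,(\xi_j^\top X\xi_j)\!:\ .$$
For deterministic $X$, rule (S3) gives
$$[A_j]=r_j,\qquad[B_j(X)]=r_j\operatorname{tr}(r_jX)+r_j(X+X^\top)r_j .\tag{4.1}$$

A *word* $\mathcal W(j_1,\dots,j_m)$ is formed as follows. Split $Z_{j_1},\dots,Z_{j_m}$ into consecutive blocks and multiply within each block. Take the trace of at most one block, whose length is called $l$ (with $l=0$ if there is none). Then multiply by the tensor product of the remaining $o$ blocks.

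**4.1 Lemma** (Norms of words). *For a word of fixed shape and complex coefficients $\alpha_{\mathbf j}$ indexed by $m$-tuples of distinct indices,*
$$\Big\|\sum_{\mathbf j}\alpha_{\mathbf j}\mathcal W(\mathbf j)\Big\|_2^2\le(2l\vee1)\,n^o\,e^{(m+o)^2/n}\sum_{\mathbf j}|\alpha_{\mathbf j}|^2 .$$

*Proof.* The $Z_j$ are independent and centered, so two tuples contribute only if one is a permutation of the other. Each matrix then occurs twice, and
$$\mathbb E[(Z_j)_{pq}(Z_j)_{p'q'}]=\tfrac1n(\mathbb 1_{p=p',q=q'}+\mathbb 1_{p=q',q=p'}).$$
Thus each permutation carries a nonnegative weight that does not depend on the tuple. By Cauchy–Schwarz, it suffices to bound the sum of these weights.

The word has $2m$ matrix index slots and $2o$ labelled terminals, one for each free index. Its shape is a perfect matching $\mathfrak a$ of these $2(m+o)$ points. A permutation, together with a choice of one of the two covariance terms for each matrix, is a signed permutation $\sigma$ of the slots that fixes the terminals. Its weight is $n^{L(\mathfrak a,\sigma\mathfrak a)-m}$, where $L$ counts the cycles in the union of two matchings.

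The stabilizer of $\mathfrak a$ consists of the rotations and reflections of the traced block, so it has order $2l\vee1$. The sum of $n^{L(\mathfrak a,\mathfrak b)}$ over all perfect matchings $\mathfrak b$ is, by Wick's formula,
$$\mathbb E|\xi_1|^{2(m+o)}=\prod_{q=0}^{m+o-1}(n+2q)\le n^{m+o}e^{(m+o)^2/n}.\qquad\square$$

Let $\Omega_\eta=\{z\in\Omega:\operatorname{dist}(z,\Gamma)>\eta\}$. Fix $\eta_0\in(0,1)$ so small that $\Omega_{\eta_0}$ contains a fixed neighborhood of $[a,b]$ for all large $n$.

**4.2 Theorem** (Holomorphic interpolation). *Let $h^3\le\eta\le\eta_0$, and let $I_0$ be a set of at most $n^{1/5}$ indices. There are $G$-measurable holomorphic matrix functions $F$ and $F_2$ on $\Omega_\eta$ such that*
$$\|F(z)\|_2+\|F_2(z)\|_2\le C\eta^{-C}\sqrt n,\qquad\|\operatorname{tr}F(z)\|_2\le C\eta^{-C}$$
*and*
$$\begin{aligned}\|F(\lambda_j)-\mathbb E[A_j\mid G]\|_2&\le e^{-n^{1/4}}&&\text{for all }j\le d,\\ \|F_2(\lambda_j)-\mathbb E[B_j(\operatorname{Id})\mid G]\|_2&\le e^{-n^{1/4}}&&\text{for }j\in I_0.\end{aligned}$$

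*Proof.*

i) *Choice of the nodes.* For a small constant $\tau$, let $(z_s)$ be a maximal $\tau\eta^2$-separated subset of $\Omega_\eta$. It has at most $C\eta^{-4}$ points. Let $U_s$ be the disc of radius $2\tau\eta^2$ about $z_s$, and let $w_s\in\Gamma^+$ have the same real part as $z_s$. Since $\ell(w_s)=1$, the numbers
$$\pi_s(j)=\frac{\lambda_j^2}{n|w_s-\lambda_j|^2}\le\frac Cn$$
form a probability vector. Define
$$\varrho_s(z)^2=n\sum_j\pi_s(j)^2\frac{|z-\lambda_j|^2}{\lambda_j^2}=\sum_j\pi_s(j)\frac{|z-\lambda_j|^2}{|w_s-\lambda_j|^2}.$$
The function $\varrho_s$ is $C$-Lipschitz, and
$$|w_s-\lambda_j|^2-|z_s-\lambda_j|^2=|w_s-z_s|\,|\bar w_s-z_s|\ge\eta^2.$$
For small $\tau$ it follows that
$$\varrho_s\le1-\eta^2/C\quad\text{on }U_s.\tag{4.2}$$

For each $s$ draw two sequences of $L=\lceil n^{1/3}\rceil$ indices from $\pi_s$, with all draws independent of each other and of the data. Condition on the event that all drawn indices, over all $s$, are distinct and avoid $I_0$. By a union bound this event has probability at least $\frac12$. Write $\langle\cdot\rangle$ for the average over the conditioned draws. The probability that any specified draws take given values is at most twice the product of the corresponding $\pi_s(j)$.

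ii) *Newton's formula.* If $j_1,\dots,j_L$ is the first sequence belonging to $s$, put
$$N_s(z)=\sum_{k=1}^L\Big(\prod_{q<k}(z-\lambda_{j_q})\Big)A_{j_1}\cdots A_{j_k},\qquad P_s(z)=\prod_{q=1}^L(z-\lambda_{j_q})A_{j_q}.$$
Define $N_s'$ and $P_s'$ in the same way from the second sequence. Iterating the identity $(W-z)^{-1}=r_j+(z-\lambda_j)r_j(W-z)^{-1}$ and using (S2) gives
$$[N_s(z)]=(W-z)^{-1}\big(\operatorname{Id}-[P_s(z)]\big).\tag{4.3}$$
All these symbols are functions of $W$, so they are symmetric and commute. For $s\ne t$, (4.3) implies
$$[N_s-N_t]=[P_tN_s-P_sN_t].\tag{4.4}$$

iii) *Norm bounds.* Written in terms of the $Z_j$, the $k$-th summand of $\langle N_s(z)\rangle$ has coefficients of modulus at most
$$2\prod_{q\le k}\frac{\sqrt n\,\pi_s(j_q)}{\lambda_{j_q}}\prod_{q<k}|z-\lambda_{j_q}|.$$
Their $\ell^2$ norm is at most $C\varrho_s(z)^{k-1}$. For $\langle P_s(z)\rangle$ the corresponding bound is $2\varrho_s(z)^L$. For the average of a product of up to three factors from different sequences, these bounds multiply.

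Put $\mathcal B(X,X')=X\operatorname{tr}X'+2XX'$. Lemma 4.1 and (4.2) show that on $U_s$
$$\|\langle N_s\rangle\|_2+\|\langle\mathcal B(N_s,N_s')\rangle\|_2\le C\eta^{-C}\sqrt n,\qquad\|\operatorname{tr}\langle N_s\rangle\|_2\le C\eta^{-C}.$$
They also show that any such averaged product or tensor product containing a factor $P$ or $P'$ has norm at most $n^Ce^{-\eta^2L/C}\le e^{-2n^{1/4}}$ on the intersection of the discs involved. Quantities of this size, up to powers of $n$, are called *negligible* in the rest of the proof.

iv) *Values at the eigenvalues.* Consider the polynomials
$$F^s=\mathbb E[\langle N_s\rangle\mid G],\qquad F_2^s=\mathbb E[\langle\mathcal B(N_s,N_s')\rangle\mid G].$$
Let $\lambda_j\in U_s$ and evaluate at $z=\lambda_j$. The product $P_s$ vanishes whenever its sequence contains $j$, so it never depends on $\xi_j$. By (4.3), $[A_j]=[N_s+A_jP_s]$. Rule (S1) and the independence of $A_j$ and $\langle P_s\rangle$ show that $F^s(\lambda_j)-\mathbb E[A_j\mid G]$ is negligible.

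If $j\in I_0$, no sequence contains $j$. Expanding $[B_j(\operatorname{Id})]=\mathcal B(r_j,r_j)$ bilinearly and using (4.1) gives
$$[B_j(\operatorname{Id})]=\big[\mathcal B(N_s,N_s')+\mathcal B(A_jP_s,N_s')+\mathcal B(N_s,A_jP_s')+B_j(P_s')P_s\big].$$
After averaging, the last three terms are linear images of $\langle P_s\otimes N_s'\rangle$, $\langle N_s\otimes P_s'\rangle$ and $\langle P_s\otimes P_s'\rangle$. The linear maps depend only on $\xi_j$, which is independent of these tensors, and have $L^2$ norm at most $n^C$. Hence $F_2^s(\lambda_j)-\mathbb E[B_j(\operatorname{Id})\mid G]$ is negligible.

v) *Gluing.* By (4.4), $F^s-F^t$ is negligible on $U_s\cap U_t$. The same holds for $F_2^s-F_2^t$, by applying (4.4) to the differences in
$$\mathcal B(N_s,N_s')-\mathcal B(N_t,N_t')=\mathcal B(N_s-N_t,N_s')+\mathcal B(N_t,N_s'-N_t').$$
Let $(\chi_s)$ be a smooth partition of unity on $\Omega_\eta$ subordinate to $(U_s)$, with gradients $\mathcal O(\eta^{-2})$, and put $F^*=\sum_s\chi_sF^s$. On $U_t\cap\Omega_\eta$, the derivative $\bar\partial F^*=\sum_s(\bar\partial\chi_s)(F^s-F^t)$ is negligible. Therefore
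$$F(z)=F^*(z)-\frac1\pi\int_{\Omega_\eta}\frac{\bar\partial F^*(u)}{z-u}\,d^2u$$
is holomorphic on $\Omega_\eta$ and differs negligibly from $F^*$. The function $F_2$ is constructed in the same way. $\square$

## 5 Proof of Theorem 2.3

i) *Separating the eigenvalues.* Call the spectrum *separated* if $|\lambda_j-\lambda_l|\ge n^{-12}$ for all $j\ne l$. By (1.3), the quantity to be bounded equals
$$\mathbb E\sum_i(u_i^\top\Sigma_nu_i-\delta(x_i))^2-\min_{\phi}\mathbb E\sum_i(u_i^\top\Sigma_nu_i-\phi_i(G))^2,$$
where the $\phi_i$ take values in $[a,b]$. Order the $\lambda_j$ increasingly and replace them by $(1-n^{-10})\lambda_j+n^{-10}(a+(b-a)j/d)$, which gives a separated spectrum. This changes the law of $\mathbf Y$ by $\mathcal O(n^{-9})$ in total variation. It changes $\Sigma_n$ in operator norm, and $\delta$ uniformly, by $\mathcal O(n^{-10})$ (see A.1). The displayed quantity thus changes by $\mathcal O(n^{-8})$, so the spectrum may be assumed separated.

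ii) *An equation at the eigenvalues.* Let $I_0$ index $m=\lfloor n^{1/5}\rfloor$ eigenvalues lying in an interval of length $o(1)$. Apply Theorem 4.2 with $\eta=\eta_0$ and put $M(z)=\operatorname{Id}+zF(z)$. Then $M(\lambda_j)$ approximates $\mathbb E[\xi_j\xi_j^\top\mid G]$ for every $j$. Rules (S2) and (S3) give
$$[G\xi_j\xi_j^\top]=\frac1n\sum_{l\ne j}\lambda_l\frac{\lambda_lK_l-\lambda_jK_j}{\lambda_l-\lambda_j}+\frac{\lambda_j}n\big(K_j\operatorname{tr}K_j+2K_j^2\big),\tag{5.1}$$
since the quotient equals $K_lK_j$. The last bracket equals
$$nK_j+(2+\lambda_j\operatorname{tr}r_j)\operatorname{Id}+4\lambda_jr_j+\lambda_j^2[B_j(\operatorname{Id})].$$
Define
$$\mathcal LM(z)=zM(z)+c_n\int t\,\frac{tM(t)-zM(z)}{t-z}\,dH_n(t),$$
$$\mathcal T(z)=\frac zn\Big((2+z\operatorname{tr}F(z))\operatorname{Id}+4zF(z)+z^2F_2(z)-(zM(z))'\Big).$$
The last term of $\mathcal T$ compensates for the summand $l=j$ in $\mathcal LM(\lambda_j)$. By Theorem 4.2 and Cauchy's estimate, $\|\mathcal T\|_2\le Cn^{-1/2}$ on a fixed neighborhood of $[a,b]$.

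Let $\mathcal E$ be the event that all $x_i$ lie in $J$, and put
$$\Psi=\mathbb 1_{\mathcal E}\,(GM-\mathcal LM-\mathcal T).$$
This function is holomorphic with $\|\Psi\|_2\le C\sqrt n$ on the same neighborhood. By (5.1), (S1) and separation, $\|\Psi(\lambda_j)\|_2\le n^Ce^{-n^{1/4}}$ for $j\in I_0$.

iii) *Propagation.* Take a disc of small fixed radius centered at one of the $m$ nodes. On this disc, the Lagrange interpolant of $\Psi$ at the nodes has norm at most $n^{12m+C}e^{-n^{1/4}}$. Hermite's remainder formula bounds the interpolation error by $C\sqrt n\,2^{-m}$. Hence $\|\Psi\|_2\le e^{-m/C}$ on the disc. The three-circles theorem along a bounded chain of discs extends this bound, with a larger $C$, to a fixed neighborhood of $[a,b]$. Consequently,
$$\|\mathbb 1_{\mathcal E}(GM-\mathcal LM)(z)\|_2\le Cn^{-1/2}\tag{5.2}$$
on a fixed contour $\mathcal C$ that encloses $[a,b]$ but not $0$.

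iv) *Solving the equation.* Work on $\mathcal E$ and fix $i$. Write
$$x=x_i,\qquad\mu=\mu_x,\qquad y(z)=p_x(z)\,e_i^\top M(z)e_i,\qquad\epsilon_i(z)=e_i^\top(GM-\mathcal LM)(z)\,e_i.$$
For $z\in\mathcal C$ one has $\mathcal LM(z)=\Phi(z)M(z)+c_n\int\frac{t^2M(t)}{t-z}dH_n(t)$. By (1.6),
$$\epsilon_i(z)=y(z)s_\mu(z)-s_{y\mu}(z).$$
The function $y(z)/z$ is holomorphic inside $\mathcal C$, and $s_\mu$ has no zeros off $[a,b]$. Taking residues at $\infty$ and $0$ and using (1.7) gives
$$-\frac1{2\pi i}\oint_{\mathcal C}\frac{\epsilon_i(z)}{zs_\mu(z)}\,dz=\int y\,d\mu-\delta(x)\int\frac{y(t)}t\,d\mu(t).$$
The two integrals on the right are $\frac1n\sum_j\lambda_j^2e_i^\top M(\lambda_j)e_i$ and $\frac1n\sum_j\lambda_je_i^\top M(\lambda_j)e_i$. Up to errors of norm $Ce^{-n^{1/4}}$, the first equals $x_i\delta_i^{\rm or}$ by (1.3), and the second equals $e_i^\top Ge_i=x_i$.

Both $x_i$ and $\min_{\mathcal C}|zs_\mu|$ are bounded below. By (5.2),
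$$\mathbb E\,\mathbb 1_{\mathcal E}\sum_i(\delta_i^{\rm or}-\delta(x_i))^2\le C\oint_{\mathcal C}\mathbb E\,\mathbb 1_{\mathcal E}\sum_i|\epsilon_i(z)|^2\,|dz|+o(n^{-1})\le\frac Cn .$$
Off $\mathcal E$ the sum is at most $Cn$, and $\mathcal E$ holds with high probability by Lemma 3.3. $\square$

## 6 Proof of Theorem 2.5

Steps (i)–(iii) take place on an event of high probability. Its complement contributes $o(n^{-1})$ to all expectations below, since the variables involved have polynomially bounded moments.

i) *The pilot.* By Lemma 3.3, the criterion in Definition 2.4 (i) is $\mathcal O_\prec(n^{-1})$ at $H_n$, and hence at $\tilde H$. So $\tilde\Phi-\Phi\prec n^{-1}$ on the image of $\{|\tilde z-2i|\le1\}$ under $\hat\varphi$. This image contains a fixed disc in $\mathbb C^+$, because $\hat\varphi$ converges uniformly to a nonconstant map. By weak compactness, $(\tilde H,c_n)\in\mathcal U$. Lemma 3.1 (c) now gives
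$$|\tilde R-R|+\sup_{\mathcal A(t_0)}\big(|\tilde\zeta-\zeta|+|\tilde\Phi-\Phi|\big)\le n^{-\gamma}.\tag{6.1}$$

ii) *Inversion near the boundary.* Let $z\in\Gamma(t)$ with $\frac h2\le t\le2h$. On the disc of radius $h^3$ about $\Phi(z)$, Lemmas 3.1 (a) and 3.3 give
$$\hat\varphi-\varphi=\varphi\hat\varphi\,\Xi/n\prec n^{-1}.$$
Since $|\psi|\le1$ outside $\Omega$, (1.5) implies $|\varphi(\tilde z)-z|\ge\frac12|\tilde z-\Phi(z)|$. By Rouché's theorem, the equation $\hat\varphi(\cdot)=z$ has exactly one solution in the disc. It is holomorphic in $z$ and lies within $\mathcal O_\prec(n^{-1})$ of $\Phi(z)$. By (6.1) it is the solution $\hat\Phi(z)$ selected in Definition 2.4. Taylor's formula and Cauchy's estimates yield
$$0=\frac{\hat\Phi(z)-\Phi(z)}{\Phi'(z)}+\frac{z^2\,\Xi(\Phi(z))}n+\mathcal O_\prec(n^{-2}).$$
As $\hat\Phi-\Phi=-c_nz^2(\hat s-s_{H_n})$, this means
$$nc_n(\hat s-s_{H_n})(z)=\mathcal G(z)+\mathcal O_\prec(n^{-1}).\tag{6.2}$$

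iii) *Truncation.* Let $\tilde\theta_k$ be the Laurent coefficients of $s_{H_n}$ with respect to $\tilde\zeta$. By Lemma 3.1 (d), the terms omitted in Definition 2.4 (iii) sum on $\mathcal A(2h)$ to at most
$$CK^2\tilde R^{-K}+Ce^{-t_0(\log n)^{3/2}/2}=o(n^{-1}).$$
For the retained $k$, one has $|\zeta^{\pm k}|\le n^{o(1)}$ on $\mathcal A(2h)$. In the integral for $\hat\theta_k-\tilde\theta_k$, move the contour to $\Gamma(h)$ and use (6.1), (6.2) and $\mathcal G\prec1$. This gives $nc_n(\hat\theta_k-\tilde\theta_k)=\vartheta_k+\mathcal O(n^{-\gamma})$. Hence $D=c_n(\check s-s_{H_n})$ satisfies
$$nD=\sum_k\vartheta_kf_k+o(1)\quad\text{on }\mathcal A(2h),\qquad\|D\|_\infty\prec n^{-1},\tag{6.3}$$
where $k$ runs over the retained indices. By Lemma 3.2 (a) and (3.4),
$$\hat\delta_i=\delta(x_i)+\Lambda D(x_i)+\mathcal O_\prec(n^{-2}),\qquad n\sum_i(\hat\delta_i-\delta(x_i))^2=\mathcal Q(nD)+o(1).\tag{6.4}$$

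iv) *The leading term.* By (6.1), $K$ takes one of two consecutive deterministic values. A single term $\vartheta_kf_k$ has $\mathbb E\mathcal Q(\vartheta_kf_k)=\mathcal O(\log n)$, so $K$ may be treated as deterministic. Lemma 3.4, (3.2) and Lemma 3.2 (b) give
$$\mathbb E\mathcal Q\Big(\sum_k\vartheta_kf_k\Big)=\sum_{k=1}^K2k\,\mathcal Q(f_k)+\mathcal O\big((\log n)^{3/2}\big)=(\kappa+o(1))(\log n)^2,$$
where $\kappa=\kappa(H_\infty,c_\infty)$. Together with (6.3), (6.4) and Theorem 2.3, this proves
$$n\,\mathbb E\sum_i(\hat\delta_i-\delta_i^{\rm or})^2=(\kappa+o(1))(\log n)^2.$$
By (1.4), the proof is complete for $c_\infty<1$.

v) *The null space.* If $c_\infty>1$, then by (1.2) the regret contains the additional term
$$\frac1{d-n}\,\mathbb E\Big(\operatorname{tr}S-\operatorname{tr}\Sigma_n+\sum_i(\delta_i^{\rm or}-\delta(x_i))-\sum_i(\hat\delta_i-\delta(x_i))\Big)^2.$$
The variance of $\operatorname{tr}S$ is bounded. The first sum has bounded second moment by Theorem 2.3 and Cauchy–Schwarz. By (3.4), (6.3) and (6.4), the second sum equals $\sum_k\beta_k\vartheta_k+o(1)$, where $\beta_k=c_n\int_{(0,\infty)}\Lambda f_k\,d\nu$. Lemma 3.2 (b) and duality give $\sum_k\beta_k^2\le C$. By Lemma 3.4, the second moment of this sum is then $\mathcal O((\log n)^{3/2})$. The additional term is therefore $o((\log n)^2/n)$. $\square$

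## 7 Proofs of Theorem 2.6 and Corollary 2.7

The lower bound requires a sharp bound on the Fisher information. It is obtained by replacing the score with a sum over cycles that has almost the same conditional expectation and much smaller variance.

**7.1 Lemma** (Information bound). *Fix $\varepsilon_0,\gamma_0>0$ and suppose the spectrum is separated. Let $(\beta_k)$ be a real vector of norm at most one, indexed by integers in $[\varepsilon_0\log n,\varepsilon_0^{-1}\log n]$. Let $\dot\lambda_j\in[-1,1]$ satisfy*
$$q(w):=\sum_j\frac{\dot\lambda_j}{w-\lambda_j}=-\sum_k\frac{\beta_k}k\zeta(w)^{-k}+\mathcal O(n^{-\gamma_0})\quad\text{on }\mathcal A(h).$$
*Then*
$$\Big\|\mathbb E\Big[\sum_j\dot\lambda_j\operatorname{tr}A_j\Bigm|G\Big]\Big\|_2^2\le2\sum_k\frac{\beta_k^2}k+\mathcal O(n^{-\gamma}).$$

*Proof.*

i) *The cycle statistic.* Put $v_j(w)=\lambda_j/(\sqrt n(w-\lambda_j))$, so that $[Z_j]=v_j(W)$ and $\psi(w,u)=\sum_jv_j(w)v_j(u)$. On $\Gamma(h)$ consider the complex measure
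$$\sigma=-\frac1{2\pi i}\sum_k\frac{\beta_k}k\,d(\zeta^k),$$
whose total variation is $\mathcal O(\log n)$. Define
$$T=\sum_{1\le m\le(\log n)^3}\frac1m\sum_{j_1,\dots,j_m\text{ distinct}}\Big(\int v_{j_1}\cdots v_{j_m}\,d\sigma\Big)\operatorname{tr}(Z_{j_1}\cdots Z_{j_m}).$$
The coefficients are real by symmetry, and the terms for different $m$ are orthogonal. Apply Lemma 4.1, and then add the squared coefficients of all omitted tuples and lengths. With (3.2) this gives
$$\|T\|_2^2\le2(1+n^{-1/2})\iint\mathcal K\,d\sigma\,d\sigma=2\sum_k\frac{\beta_k^2}k+\mathcal O(n^{-\gamma}).\tag{7.1}$$

ii) *Its symbol.* One has $[T]=\operatorname{tr}q_T(W)$, where $q_T(w)$ arises from $T$ by replacing each trace with $v_{j_1}(w)\cdots v_{j_m}(w)$. Let $u\in\Gamma(h)$ and $w\in\Gamma(t)$ with $-h^2\le t\le h$. Then $|v_j(w)v_j(u)|\le C/n$, and Lemma 3.1 (a) gives
$$\sum_j|v_j(w)v_j(u)|\le\sqrt{\ell(w)\ell(u)}\le1-h/C .$$
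Restoring the omitted tuples and lengths therefore costs $n^{-1+o(1)}$. Moreover, (3.1) remains valid at these points by analytic continuation. Thus on $\Gamma(-h^2)$,
$$q_T(w)=\int\mathcal K(w,u)\,d\sigma(u)+\mathcal O(n^{-1/2})=q(w)+\mathcal O(n^{-\gamma}).\tag{7.2}$$
Here the contribution of $\mathcal K_0$ was bounded by moving the contour to $\Gamma(-t_0)$ and using $k\ge\varepsilon_0\log n$.

iii) *The residual.* Partial fractions give $q-q_T=\sum_j\alpha_j/(w-\lambda_j)$, where $\sum_j|\alpha_j|\le e^{C(\log n)^4}$ by separation. Take $F$ from Theorem 4.2 with $\eta=h^3$. By (S1),
$$\mathbb E\Big[\sum_j\dot\lambda_j\operatorname{tr}A_j-T\Bigm|G\Big]=\sum_j\alpha_j\,\mathbb E[\operatorname{tr}A_j\mid G].$$
Up to an error of norm $o(n^{-1})$, the right side equals
$$\sum_j\alpha_j\operatorname{tr}F(\lambda_j)=\frac1{2\pi i}\oint_{\Gamma(-h^2)}(q-q_T)(z)\operatorname{tr}F(z)\,dz .$$
By (7.2), this has norm $\mathcal O(h^{-C}n^{-\gamma})$. The claim follows from (7.1) and $\|\mathbb E[T\mid G]\|_2\le\|T\|_2$. $\square$

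### 7.1 Proof of Theorem 2.6

i) *A family of spectra.* Fix $\varepsilon\in(0,\frac12)$ and put
$$N=\lceil n^{1-\varepsilon/2}\rceil,\qquad\mathcal I=\{k\in\mathbb N:n^\varepsilon\le R^k\le n^{1-\varepsilon}\}.$$
By Schwarz reflection, $\zeta^{-1}$ continues across the inner circle of the annulus. Hence $t(\alpha)=\zeta^{-1}(R^{-1}e^{i\alpha})\in[a,b]$ is an even function whose derivatives are bounded uniformly in $n$.

For $\theta$ in the cube $[-\log n,\log n]^{\mathcal I}$, the function
$$\Upsilon_\theta(\alpha)=\alpha-\frac1N\sum_{k\in\mathcal I}\theta_k\frac{R^k}k\sin k\alpha$$
is an increasing bijection of $[0,\pi]$, within $n^{-\varepsilon/3}$ of the identity in $C^2$. Replace the first $N$ eigenvalues of $\Sigma_n$ by
$$\lambda_j(\theta)=t(\alpha_j),\qquad\text{where }\ \Upsilon_\theta(\alpha_j)=\pi(j-\tfrac12)/N,$$
and keep the others. Give the $\theta_k$ independent priors with density proportional to $\cos^2(\pi h\theta_k/2)$. Each has Fisher information $\pi^2h^2$.

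Finally, replace every $\lambda_j(\theta)$ by $(1-n^{-3})\lambda_j(\theta)+n^{-3}U_j$ with fixed $U_j\in[a,b]$. Averaging over independent uniform $U_j$ shows that they can be chosen so that the spectrum is separated outside a set of prior probability $\mathcal O(n^{-7})$.

Let $H^\theta$ be the resulting spectral distribution. Uniformly in $\theta$, it converges to $H_\infty$, and so it eventually lies in $\mathcal V$. All earlier estimates hold uniformly in $\theta$, since they apply along every sequence of parameters. By Lemma 3.1 (c), the maps $\zeta$, the edges and the densities belonging to $H_n$ and to the $H^\theta$ agree up to $\mathcal O(n^{-\gamma})$.

ii) *Its tangent directions.* Put $q_k(w)=\sum_j\partial_{\theta_k}\lambda_j(\theta)/(w-\lambda_j(\theta))$ for $w\in\mathcal A(3h)$. The last modification in (i) affects $q_k$ by $\mathcal O(n^{-2})$. Since
$$\partial_{\theta_k}\alpha_j=\frac{R^k\sin k\alpha_j}{Nk\,\Upsilon_\theta'(\alpha_j)},$$
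the sum is a Riemann sum in the variable $\Upsilon_\theta(\alpha)$, and
$$q_k(w)=\frac{R^k}{\pi k}\int_0^\pi\frac{t'(\alpha)\sin k\alpha}{w-t(\alpha)}\,d\alpha+\mathcal O(n^{-\varepsilon/3}).$$
Cauchy's formula on the region between the slit $[a,b]$ and $\Gamma(t_0)$ reads
$$\zeta(w)^{-k}=-\frac{R^k}\pi\int_0^\pi\frac{t'(\alpha)\sin k\alpha}{w-t(\alpha)}\,d\alpha+\mathcal O(e^{-t_0k}).$$
Therefore
$$q_k=-\zeta^{-k}/k+\mathcal O(n^{-\gamma})\quad\text{on }\mathcal A(3h).\tag{7.3}$$
This remains true with the map $\zeta$ of any $H^\theta$.

From here on, $f_k$, $\Lambda$ and $\mathcal Q$ belong to $H^0$, and $\delta^\theta$ is the shrinkage function of $H^\theta$. One has $\partial_{\theta_k}(nc_ns_{H^\theta})=q_k'=f_k+\mathcal O(n^{-\gamma})$ on $\mathcal A(2h)$. Lemma 3.2 (a) gives, within distance $h^3$ of $[E_-,E_+]$,
$$n(\delta^\theta-\delta^0)=\sum_{k\in\mathcal I}\theta_k\Lambda f_k+\mathcal O(n^{-\gamma}).\tag{7.4}$$

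iii) *The van Trees inequality.* Let $V$ be Haar distributed. The score of $\mathbf Y$ in the direction $\theta_k$ is the conditional expectation of the score of $\operatorname{diag}(\lambda_j)^{1/2}\mathbf X$, namely
$$\frac12\,\mathbb E\Big[\sum_j\partial_{\theta_k}\lambda_j(\theta)\operatorname{tr}A_j\Bigm|G\Big].$$
When the spectrum is separated, (7.3) and Lemma 7.1 bound the Fisher information matrix by $\operatorname{diag}(\frac1{2k})+\mathcal O(n^{-\gamma})\operatorname{Id}$. For all other $\theta$, its norm is at most $Cn^2$. The averaged information plus the prior information is thus at most $(1+o(1))\operatorname{diag}(\frac1{2k})$.

The van Trees inequality (see Gill and Levit, 1995) bounds the Bayes error matrix from below by the inverse of this sum. Hence every estimator $\hat\theta$ with values in the cube satisfies
$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq(1-o(1))\operatorname{diag}(2k).$$
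Since $\mathcal Q$ is positive semidefinite, Lemma 3.2 (b) yields
$$\mathbb E\mathcal Q\Big(\sum_k(\hat\theta_k-\theta_k)f_k\Big)\ge(1-o(1))\sum_{k\in\mathcal I}2k\,\mathcal Q(f_k)=\big((1-2\varepsilon)\kappa+o(1)\big)(\log n)^2 .\tag{7.5}$$

iv) *Reduction to estimation of $\theta$.* Let $\hat\Sigma$ be any estimator, with worst-case regret $\mathcal R$ over $\mathcal V$. By (1.4),
$$\mathcal R\ge\mathbb E\sum_i(u_i^\top\hat\Sigma u_i-\delta_i^{\rm or})^2,$$
where the expectation includes $\theta$ and $V$. Put $y_i=n(u_i^\top\hat\Sigma u_i-\delta^0(x_i))$. Let $\hat\theta$ minimize $\sum_i(y_i-\sum_k\hat\theta_k\Lambda f_k(x_i))^2$ over the cube, with $\hat\theta=0$ if some $x_i$ is outside the domain of (3.3). Projection onto a convex set is a contraction, so on the event of Lemma 3.3
$$\frac1n\sum_i\Big(\sum_k(\hat\theta_k-\theta_k)\Lambda f_k(x_i)\Big)^2\le\frac1n\sum_i\Big(y_i-\sum_k\theta_k\Lambda f_k(x_i)\Big)^2 .$$
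By (3.4) and step (i), the left side equals $\mathcal Q(\sum_k(\hat\theta_k-\theta_k)f_k)+o(1)$. By (7.4) and Theorem 2.3, the expectation of the right side on this event is at most $(\sqrt{n\mathcal R}+C)^2$. The complementary event contributes $o(1)$ to (7.5). It follows that
$$(\sqrt{n\mathcal R}+C)^2\ge\big((1-2\varepsilon)\kappa+o(1)\big)(\log n)^2$$
uniformly in $\hat\Sigma$. Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof. $\square$

### 7.2 Proof of Corollary 2.7

Every $H\in\mathcal V$ is the limit of a sequence as in (A3), so Theorem 2.6 gives the lower bound. For the upper bound, choose $\Sigma_n$ with $H_n\in\mathcal V$ at which the regret of $\hat\Sigma_n$ is within $n^{-1}$ of its supremum. Every subsequence has a further subsequence along which $H_n$ converges to a point in the closure of $\mathcal V$. Theorem 2.5 and the continuity of $\kappa$ give the claim. The last assertion follows from Remark 2.2. $\square$

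## A Proofs of introductory and auxiliary lemmas

For probability measures $\mu$ on $[a,b]$, the modulus $|s_\mu|$ is bounded above and below on compact subsets of $\mathbb C\setminus[a,b]$, uniformly in $\mu$. This is used without further comment.

### A.1 Proof of Lemma 1.2

a) The function $\ell$ is lower semicontinuous, so $\Omega$ is an open set containing $[a,b]$. Off $[a,b]$, $\ell$ is real analytic and tends to zero at infinity. It decreases with nonzero derivative in $|\operatorname{Im}z|>0$, and likewise along the real axis away from $[a,b]$. Together with $\ell(0)=c\ne1$, this gives the description of $\Omega$ and $\Gamma$, and $\nabla\ell\ne0$ on $\Gamma$.

By (1.5), $\operatorname{Im}\Phi=(1-\ell)\operatorname{Im}z$, so $\Phi$ is real on $\Gamma$. For $w\in\Gamma$ one has $\psi(\bar w,w)=1$, and therefore
$$\Phi(z)-\Phi(w)=(z-w)\big(\psi(\bar w,w)-\psi(z,w)\big)=(z-w)(z-\bar w)\int\frac{ct^2\,dH(t)}{|w-t|^2(z-t)}.$$
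This is (1.6) for $x=\Phi(w)$. Setting $z=0$ shows that $x>0$. Differentiating at $z=w$ shows that $|\Phi'(w)|\asymp|\operatorname{Im}w|$. Thus $\Phi$ is strictly monotone along $\Gamma^+$. On the two real half-lines outside $\Gamma$ one has $\Phi'=1-\ell>0$. So $\varphi$ extends continuously to $\mathbb R$, and Stieltjes inversion gives the density.

b) For $x\in[E_-,E_+]$, the factorization shows that $\Phi-x$ has exactly two zeros off $[a,b]$, both on $\Gamma$. By Rouché's theorem, there remain exactly two zeros in a fixed neighborhood of $\Gamma$ when $x\in\mathbb C$ and $\Phi$ are slightly perturbed. Their power sums are contour integrals against $d\log(\Phi-x)$. The coefficients of $p_x$ are thus holomorphic in $x$ and Lipschitz in $\Phi$.

Identity (1.6) extends by analytic continuation in $x$. For real $x$, the polynomial $p_x$ stays positive on $[a,b]$. Letting $z\to\infty$ in (1.6) shows that $\mu_x$ has mass one. $\square$

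### A.2 Proof of Lemma 3.1

The function $\ell$ is jointly lower semicontinuous in $(H,c,z)$. Hence a fixed neighborhood of $[a,b]$ lies in $\Omega$ for all pairs near $(H_\infty,c_\infty)$. Off this neighborhood, $\ell$, $\Phi$ and their derivatives depend continuously on the pair. The argument of A.1 is therefore uniform. Monotonicity of the conformal modulus gives $\log R\asymp1$.

For $z$ near $\Gamma$, let $\iota(z)$ be the second zero of $p_{\Phi(z)}$. This is a holomorphic involution on a neighborhood of uniform size, and $\iota(z)=\bar z$ on $\Gamma$. So $\bar\iota$ is the Schwarz reflection in $\Gamma$. The formula $\zeta(z)=1/\zeta(\iota(z))$ continues $\zeta$ injectively and boundedly to a fixed neighborhood of the limiting curve.

*Proof of (c).* By the two-constants theorem, the maps $\Phi$ are $C\epsilon^\gamma$-close on compact subsets of $\mathbb C\setminus[a,b]$. By (1.5), the functions $\ell$ are then $C\epsilon^\gamma$-close near $\Gamma$. Since $|\nabla\ell|\asymp1$ there, so are the curves $\Gamma$ and the edges $E_\pm$.

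The continuation of $\omega$ is uniformly Lipschitz near $\Gamma$. The maximum principle thus shows that the two functions $\omega$ are $C\epsilon^\gamma$-close. The flux of $\omega$ is $2\pi/\log R$, and $\log\zeta$ is the normalized holomorphic completion of $(\omega-1)\log R$. This gives the claim for $R$, and for $\zeta$ on compact subsets of the ring. A second use of the two-constants theorem extends it across $\Gamma$.

The density of $c\nu$ on $J$ is $\sqrt{(-\operatorname{disc}p_x)_+}/(2\pi p_x(0))$, which is Hölder continuous in the coefficients of $p_x$. Continuity of $\kappa$ follows by dominated convergence in the variable $\arg\zeta$.

*Proof of (a).* By (c), the maps $\zeta$ are close to the conformal map of the limiting pair. So $|\zeta'|\asymp1$ on a small collar of fixed width. The remaining estimates follow from $|\nabla\ell|\asymp1$ and from (1.6), which gives $|\Phi(z)-x|\ge\operatorname{dist}(z,\Gamma)^2/C$ for $x\in[E_-,E_+]$.

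*Proof of (b).* By the count of zeros in A.1, $1-\psi(z,w)$ equals $z-\iota(w)$ times a holomorphic function without zeros near $\Gamma\times\Gamma$. The same is true of
$$1-\frac1{\zeta(z)\zeta(w)}=\frac{\zeta(z)-\zeta(\iota(w))}{\zeta(z)}.$$
Their quotient is therefore holomorphic and uniformly bounded above and below in modulus. When $z$ and $w$ lie outside $\Gamma$, both functions have positive real part. Hence the quotient has no winding and admits a bounded single-valued logarithm. This proves (3.1). For (3.2), move each contour in the integral of $\mathcal K_0$ to $\Gamma(-t_0)$ or $\Gamma(t_0)$, according to the sign of its index.

*Proof of (d).* For $k\le0$, integrate over $\Gamma(t_0)$. Comparison with the Green function of $\mathbb C\setminus[a,b]$ gives $\omega(z)\le C\operatorname{dist}(z,[a,b])^{1/2}$. For $k\ge1$, integrate over the curve at distance $1/(Ck^2)$ from $[a,b]$. On it, $|\zeta|^k\le CR^{-k}$ and $|s_{H'}|\le Ck^2$. $\square$

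### A.3 Proof of Lemma 3.2

a) By Lemma 3.1 (a), $|\Phi-x|\ge h^2/C$ on $\mathcal A(2h)\setminus\mathcal A(h/2)$. This gives the first bound. By Rouché's theorem it also gives the count and location of the zeros of $\Phi-tz^2D-x$ for every $t\in[0,1]$. The logarithmic derivative in $t$ of their product is
$$\frac1{2\pi i}\oint_{\partial\mathcal A(h)}\frac{zD(z)}{\Phi(z)-tz^2D(z)-x}\,dz .$$
Integrating over $t$ proves the expansion.

b) The residue theorem and Lemma 1.2 (a) give
$$\mathcal Q(D)=\frac1\pi\int_{\Gamma^+}\frac{|w|^4}{\Phi(w)^2}\,\bigg|\frac{wD(w)}{\Phi'(w)}+\frac{\bar wD(\bar w)}{\Phi'(\bar w)}\bigg|^2\,\frac{\operatorname{Im}w}{|w|^2}\,|\Phi'(w)|\,|dw| .$$
The two inequalities follow from $\operatorname{Im}w\le C|\Phi'(w)|$ and Parseval's identity. For $D=f_k$ one has $|f_k|=|\zeta'|=|\nabla\omega|\log R$ on $\Gamma$. The two squared terms therefore contribute exactly $\kappa(H_n,c_n)(\log R)^2$. The cross term is a Fourier coefficient of order $2k$, in the variable $\arg\zeta$, of a function that converges in $L^1$ as $n\to\infty$. It tends to zero by the Riemann–Lebesgue lemma. $\square$

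### A.4 Proof of Lemma 3.3

Definition 2.7 of Knowles and Yin (2017) requires three things, uniformly in $n$:

- The edges are bounded away from zero and from each other.
- The numbers $|1+\lambda_js_{\underline\nu}(E_\pm)|=|1-\lambda_j/\varphi(E_\pm)|$ are bounded below.
- The density is bounded below at any fixed distance from the edges.

All three follow from Lemmas 1.2 and 3.1. Their Theorem 3.12 then states that the $i$-th largest nonzero eigenvalue differs from the corresponding quantile of $\nu$ by
$$\mathcal O_\prec\big(n^{-2/3}\min(i,\,d\wedge n+1-i)^{-1/3}\big).$$
These errors sum to $\mathcal O_\prec(1)$, which gives (3.4). The bound on $\Xi$ follows because the masses at zero cancel. Their Theorem 3.6 gives
$$\tilde z\,\big((V^\top SV-\tilde z)^{-1}\big)_{jj}+\frac1{1+\lambda_js_{\underline\nu}(\tilde z)}\prec(n|\operatorname{Im}\tilde z|)^{-1/2}.$$
The first term equals $\lambda_jg_j(\tilde z)-1$, so this is (3.5). $\square$

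### A.5 Proof of Lemma 3.4

Let $z,w$ lie on the contour defining $\vartheta_k$, and put $\tilde z=\Phi(z)$ and $\tilde w=\Phi(w)$. Since $\operatorname{Im}\Phi=(1-\ell)\operatorname{Im}z$, their imaginary parts have modulus at least $n^{-1/99}$. By Cauchy's estimates, (3.5) remains valid with error $\mathcal O_\prec(n^{-2/5})$ after the derivatives and difference quotients taken below. All variables have polynomially bounded moments, so these bounds pass to expectations.

Write $\mathbf R=(G-\tilde z)^{-1}$ and $m=\frac1n\operatorname{tr}\mathbf R$. Let $\phi=1$ or $\phi=\Xi(\tilde w)$. Gaussian integration by parts in $\xi_j$ gives
$$\mathbb E\big[(g_j(1+\lambda_jm)-m)\phi\big]=-\frac{\lambda_j}n\mathbb E[g_j'\phi]+\frac1n\mathbb E[\xi_j^\top\mathbf R\nabla_{\xi_j}\phi].\tag{A.1}$$
With $g_j^\circ=g_j-(\lambda_j-z)^{-1}$ and $m=-\frac1z+\frac\Xi n$, one has
$$g_j(1+\lambda_jm)-m=\frac{z-\lambda_j}z\,g_j^\circ-\frac z{z-\lambda_j}\frac\Xi n+\lambda_jg_j^\circ\frac\Xi n .$$
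The identity $\sum_j\lambda_jg_j=\operatorname{tr}G\mathbf R=n+n\tilde zm$ implies $\sum_j\lambda_jg_j^\circ=\tilde z\,\Xi$. Multiply (A.1) by $\lambda_j/(z-\lambda_j)$, sum over $j$, and use
$$\frac{\Phi(z)}z-c_n\int\frac{tz\,dH_n(t)}{(z-t)^2}=\Phi'(z),\qquad c_n\int\frac{t^2\,dH_n(t)}{(z-t)^3}=\frac{\Phi''(z)}2.$$
The result is
$$\mathbb E[\mathcal G(z)\phi]=-\frac{\Phi''(z)}{2\Phi'(z)}\mathbb E\phi+\frac1n\sum_j\frac{\lambda_j}{z-\lambda_j}\mathbb E[\xi_j^\top\mathbf R\nabla_{\xi_j}\phi]+\mathcal O(n^{-1/3}).$$
For $\phi=\Xi(\tilde w)$,
$$\xi_j^\top\mathbf R\nabla_{\xi_j}\phi=-2\lambda_j\,\partial_{\tilde w}\frac{g_j(\tilde z)-g_j(\tilde w)}{\tilde z-\tilde w}.$$
By (3.5), the sum over $j$ then equals, up to $\mathcal O(n^{-1/3})$,
$$-2\,\partial_{\tilde w}\frac{\psi(z,w)-\psi(z,z)}{\tilde z-\tilde w}=2\,\partial_{\tilde w}\partial_z\mathcal K(z,w).$$
Consequently, with the covariance taken bilinearly,
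$$\mathbb E\mathcal G=-\frac{\Phi''}{2\Phi'}+\mathcal O(n^{-1/4}),\qquad\operatorname{Cov}(\mathcal G(z),\mathcal G(w))=2\,\partial_z\partial_w\mathcal K(z,w)+\mathcal O(n^{-1/4}).$$

The main terms and the powers $\zeta^k$ are $n^{o(1)}$ on $\Gamma(h)$. Restoring the omitted arcs therefore costs $\mathcal O(n^{-\gamma})$. Two integrations by parts give the covariance formula.

For the mean, move the contour to $\Gamma(t_0)$ if $k<0$ and to $\Gamma(-t_0)$ if $k\ge0$. The only poles crossed are the two simple zeros of $\Phi'$ on $\Gamma\cap\mathbb R$, where $|\zeta|=1$. Hence $\mathbb E\vartheta_k=\mathcal O(1)$. $\square$

## B List of symbols

| Symbol | Meaning | Defined in |
|---|---|---|
| $S,\ G,\ x_i$ | sample covariance matrix, Gram matrix, their nonzero eigenvalues | Subsection 1.1 |
| $\delta_i^{\rm or},\ \delta$ | oracle eigenvalues, shrinkage function | (1.3), (1.7) |
| $\Phi,\ \varphi,\ \ell,\ \psi$ | Marchenko–Pastur map, its inverse, associated kernels | Subsection 1.2 |
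| $\Omega,\ \Gamma$ | the set $\{\ell>1\}$ and its boundary | Definition 1.1 |
| $\omega,\ \zeta,\ R$ | harmonic measure, conformal map and radius ratio of $\Omega\setminus[a,b]$ | Subsection 1.2 |
| $\Gamma(t),\ \mathcal A(t),\ f_k$ | level curves, collars, Laurent basis | Subsection 1.2 |
| $\kappa$ | regret constant | (1.8) |
| $\Lambda,\ \mathcal Q$ | linearized shrinkage function and its loss | (3.3) |
| $[A]$ | symbol of a random array | Section 4 |
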